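# Lower and Upper Subdifferential Optimality Conditions without Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Mordukhovich's lower and upper subdifferential necessary conditions for minimization over one locally closed set, or an intersection of two, in an Asplund space. The semicontinuity, qualification, and sequential normal compactness assumptions are the original ones. The proof rests on Ekeland's principle and on the Fréchet differentiability of continuous convex functions at some point. An elementary iteration produces the required Fréchet normals. It replaces the fuzzy sum rule, together with the separable reduction, smooth renorming, and smooth variational principle behind that rule. All the conditions in Asplund spaces then follow from one passage to the limit.

**Mathematics Subject Classifications (2020):** 49J52, 49K27, 90C48.

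**Key words:** nonsmooth optimization, necessary optimality conditions, lower and upper subgradients, Fréchet normals, Asplund spaces, sequential normal compactness.

## 1 Introduction

Consider the problem with geometric constraints

$$\text{minimize } \varphi(z)\ \text{ subject to }\ z\in\Omega:=\Omega_1\cap\dots\cap\Omega_m\subset Z, \tag{1.1}$$

where $Z$ is a Banach space and $\varphi\colon Z\to[-\infty,\infty]$ is finite at a local solution $\bar z$. For $m=1,2$, Mordukhovich [13, Theorems 3.1 and 3.2] established the *lower* and *upper subdifferential conditions*

$$0\in\partial\varphi(\bar z)+\sum_{i=1}^m N(\bar z;\Omega_i),\qquad -\widehat\partial^+\varphi(\bar z)\subset\sum_{i=1}^m N(\bar z;\Omega_i).$$

The upper condition for $m=1$ is unrestricted. The other assertions assume that $Z$ is Asplund, that the sets are locally closed, and that suitable qualification and normal compactness conditions hold. The lower ones also assume that $\varphi$ is lower semicontinuous. These two theorems are the basis of [13], and we reprove both in full as Theorem 4.1.

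The original proof quotes a subdifferential sum rule [15], an intersection rule for normal cones [16], and a rule for preserving normal compactness [17]. These descend from the extremal principle [14], which comes from Ekeland's principle and Fabian's *fuzzy sum rule* [7]. That rule is the deep step. To prove it, one passes to a separable subspace, renorms the subspace smoothly, applies the Borwein–Preiss principle [2], and lifts the subgradients back. Cúth and Fabian [5] streamlined the separable reduction. Later derivations of optimality conditions, such as [4, 10, 12], still depend on the fuzzy sum rule.

We use none of these calculus results. The argument has three steps.

1. Differentiating one sublinear function gives a functional that almost supports a given set on *one* small ball (Lemma 3.1).
2. Repeating this on shrinking balls gives an *exact* Fréchet normal (Lemma 3.2).
3. Applying both lemmas to one penalty function gives approximate multipliers (Proposition 3.3), whose limit yields the lower conditions. The upper condition for two sets is the lower one for a linear cost.

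Several ingredients are borrowed. The differentiation argument in Lemma 3.1 is a one-sided, one-radius form of the Fabian–Preiss lemma [9]; see also [8]. Obtaining normals from distance-type functions is familiar from proximal analysis [1]. The max-type penalty follows Clarke [3], and singular multipliers are excluded as in [15, 16]. The statements of Lemma 3.2 and Proposition 3.3 are consequences of the known theory; compare [4, 10]. What we have not found in the literature is their direct derivation by the iteration below, although iterations on shrinking sets are standard in related problems [2, 11].

Section 2 collects definitions and tools. Section 3 constructs the multipliers, Section 4 proves the theorem, and Section 5 records its application to equilibrium constraints.

Throughout, $B(a,r)$ is a closed ball. Products carry the maximum norm, so their duals carry the sum norm.

## 2 Preliminaries

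We follow the definitions of [13]. For $z\in\Omega$ and $\varepsilon\ge0$, put

$$\widehat N_\varepsilon(z;\Omega):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{x\to z,\ x\in\Omega}\frac{\langle z^*,x-z\rangle}{\|x-z\|}\le\varepsilon\Big\}.$$

The *Fréchet normal cone* is $\widehat N:=\widehat N_0$. Call $(z_k^*)$ a *normal sequence* to $\Omega$ at $\bar z$ if $z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Omega)$ for some $z_k\to\bar z$ in $\Omega$ and some nonnegative $\varepsilon_k\to0$. The weak\* limits of normal sequences form the *basic normal cone* $N(\bar z;\Omega)$. The basic, singular, and Fréchet upper subdifferentials are

$$\begin{aligned}
\partial\varphi(\bar z)&:=\{z^*\mid (z^*,-1)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)\},\\
\partial^\infty\varphi(\bar z)&:=\{z^*\mid (z^*,0)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi)\},\\
\widehat\partial^+\varphi(\bar z)&:=\{z^*\mid \varphi(z)\le\varphi(\bar z)+\langle z^*,z-\bar z\rangle+o(\|z-\bar z\|)\}.
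\end{aligned}$$

The set $\Omega$ is *sequentially normally compact* (SNC) at $\bar z$ if every weak\* null normal sequence at $\bar z$ is norm null. The function $\varphi$ is *SNEC* at $\bar z$ if its epigraph is SNC at $(\bar z,\varphi(\bar z))$. When $Z=X\times Y$, there are two partial versions, each required of all normal sequences $(x_k^*,y_k^*)$ at $\bar z$:

- $\Omega$ is *PSNC with respect to $X$* if $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$ imply $\|x_k^*\|\to0$;
- $\Omega$ is *strongly PSNC with respect to $Y$* if $(x_k^*,y_k^*)\xrightarrow{w^*}0$ implies $\|y_k^*\|\to0$.

The pair $\{\Omega_1,\Omega_2\}$ satisfies the *limiting qualification condition* at $\bar z$ if, whenever $z_{ik}\to\bar z$ in $\Omega_i$, $z_{ik}^*\in\widehat N(z_{ik};\Omega_i)$, and $z_{ik}^*\xrightarrow{w^*}z_i^*$ for $i=1,2$, one has

$$\|z_{1k}^*+z_{2k}^*\|\to0\ \Longrightarrow\ z_1^*=z_2^*=0. \tag{2.1}$$

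Only exact Fréchet normals enter this condition, so the proof must produce them.

We quote two classical facts.

**(A)** *Every continuous convex function on an Asplund space is Fréchet differentiable at some point. Finite products of Asplund spaces are Asplund.* The first assertion is immediate from the usual definition of these spaces. That definition is equivalent to the one in [13], which requires separable subspaces to have separable duals; see [18, Theorem 2.34]. The second assertion follows from this equivalence.

**(E)** (Ekeland [6].) *Let $\psi$ be continuous and bounded below on a closed subset $A$ of a Banach space, let $x_0\in A$, and let $\varepsilon>0$. Then some $c\in A$ satisfies $\psi(c)+\varepsilon\|c-x_0\|\le\psi(x_0)$ and $\psi(c)\le\psi(x)+\varepsilon\|x-c\|$ for all $x\in A$.*

It is well known that (A) gives every bounded sequence $(x_k^*)$ in the dual a weak\* convergent subsequence. Indeed, let $q(h):=\limsup_k\langle x_k^*,h\rangle$ have derivative $x^*$ at $e$, and choose a subsequence with $\langle x_k^*,e\rangle\to q(e)$. Along it, $\limsup_k\langle x_k^*,h\rangle\le(q(e+th)-q(e))/t$ for all $t>0$. Letting $t\downarrow0$ and using $\pm h$ gives $x_k^*\xrightarrow{w^*}x^*$.

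Finally, suppose that $\varphi$ is Lipschitz around $\bar z$ with constant $L\ge1$. Let $(x^*,-\lambda)$ be an $\varepsilon$-normal to $\operatorname{epi}\varphi$ at a point near $(\bar z,\varphi(\bar z))$. Testing it in the directions $(h,L\|h\|)$ gives $\|x^*\|\le L(\lambda+\varepsilon)$. Hence

$$\varphi\text{ is SNEC at }\bar z\quad\text{and}\quad\partial^\infty\varphi(\bar z)=\{0\}. \tag{2.2}$$

If $\varphi=\langle z^*,\cdot\rangle$, the directions $(h,\langle z^*,h\rangle)$ give $\|x^*-\lambda z^*\|\le L\varepsilon$, and hence $\partial\varphi(\bar z)\subset\{z^*\}$.

## 3 Fréchet Normals and Approximate Multipliers

The first lemma serves both to start our construction and to iterate it.

**Lemma 3.1 (almost supporting functionals).** *Let $E$ be Asplund, let $g\colon E\to\mathbb R$ be Lipschitz and bounded below on a nonempty set $A\subset E$, and let $\eta>0$. Then there are $a\in A$, $u\in B(0,\eta)$, $x^*\in E^*$, and $\rho\in(0,\eta]$ such that:*

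(a) $g(a-u)\le g(x-u)+\eta\rho$ *for all $x\in A$;*

(b) $\langle x^*,x-a\rangle\le\eta\rho$ *for all $x\in A\cap B(a,\rho)$;*

(c) $\langle x^*,h\rangle\le g(a-u-h)-g(a-u)+\eta\rho$ *whenever $\|h\|\le\rho$.*

**Proof.** We may assume that $E\ne\{0\}$. The value function $v(u):=\inf_{x\in A}g(x-u)$ is finite and Lipschitz, say with constant $L$. Let $U$ be the open ball of radius $\eta$ about the origin, and put

$$p(h):=\sup\Big\{\frac{v(u+th)-v(u)}{t}\ \Big|\ t>0,\ u\in U,\ u+th\in U\Big\}.$$

Then $p$ is positively homogeneous and $|p(h)|\le L\|h\|$.

For any fixed $K>0$, the supremum is unchanged if we also require $B(u,Kt)\subset U$. To see this, cut the segment $[u,u+th]$ into equal pieces. One piece has a difference quotient at least that of the whole segment, and sufficiently short pieces meet the extra requirement.

Apply this observation to $p(h+k)$ with $K>\|h\|$. We may then insert the intermediate point $u+th\in U$, which gives $p(h+k)\le p(h)+p(k)$. Thus $p$ is continuous and convex. By (A), it has a Fréchet derivative $x^*$ at some point $e$. Choose $\delta>0$ such that

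$$p(e-k)\le p(e)-\langle x^*,k\rangle+\eta\delta/3\qquad(\|k\|\le\delta).$$

By the observation with $K=\delta$, there are $u$ and $t>0$ such that, with $\rho:=\delta t$,

$$B(u,\rho)\subset U,\qquad u+te\in U,\qquad v(u+te)-v(u)\ge tp(e)-\eta\rho/3.$$

In particular, $\|u\|\le\eta$ and $\rho\le\eta$. For $\|h\|\le\rho$, the definition of $p$ gives

$$v(u+te)-v(u+h)\le tp(e-h/t)\le tp(e)-\langle x^*,h\rangle+\eta\rho/3.$$

Subtracting, we get $v(u+h)\ge v(u)+\langle x^*,h\rangle-2\eta\rho/3$. Choose $a\in A$ with $g(a-u)\le v(u)+\eta\rho/3$. Then

$$g(x-u-h)\ge g(a-u)+\langle x^*,h\rangle-\eta\rho\qquad(x\in A,\ \|h\|\le\rho).$$

The choices $h=0$, $h=x-a$, and $x=a$ give (a), (b), and (c), respectively. ∎

Property (b) concerns a single radius. The next lemma shows that this is enough.

**Lemma 3.2 (from almost supporting functionals to Fréchet normals).** *Let $A$ be a closed subset of an Asplund space $E$. Suppose that $a\in A$, $x^*\in E^*$, $r>0$, and $0<\varepsilon\le1/8$ satisfy*

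$$\langle x^*,x-a\rangle\le\varepsilon^2r\qquad(x\in A\cap B(a,r)).$$

*Then there are $b\in A\cap B(a,r/2)$ and $y^*\in\widehat N(b;A)$ with $\|y^*-x^*\|\le4\varepsilon$.*

**Proof.** Put $\varepsilon_n:=2^{-n}\varepsilon$. Starting from $(a_0,x_0^*,r_0):=(a,x^*,r)$, we construct $a_n\in A$, $x_n^*\in E^*$, and $r_n>0$ with

$$\langle x_n^*,x-a_n\rangle\le\varepsilon_n^2r_n\qquad(x\in A_n:=A\cap B(a_n,r_n)). \tag{3.1}$$

Given the $n$th triple, apply Lemma 3.1 to $A_n$ with

$$g(x):=\varepsilon_n\|x-a_n\|-\langle x_n^*,x-a_n\rangle,\qquad\eta:=\min\{\varepsilon_{n+1}^2,\ \varepsilon_nr_n/3\}.$$

Denote the resulting $(a,u,x^*,\rho)$ by $(a_{n+1},u,x_{n+1}^*,r_{n+1})$. Since $\eta\le\varepsilon_n$, property (c) gives $\|x_{n+1}^*-x_n^*\|\le2\varepsilon_n$, and (a) gives

$$\langle x_n^*,x-a_{n+1}\rangle\le\varepsilon_n\big(\|x-a_n-u\|-\|a_{n+1}-a_n-u\|+r_{n+1}\big)\qquad(x\in A_n). \tag{3.2}$$

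At $x=a_n$, the left side is at least $-\varepsilon_n^2r_n$ by (3.1). Therefore

$$\|a_{n+1}-a_n\|\le\varepsilon_nr_n+2\|u\|+r_{n+1}\le2\varepsilon_nr_n.$$

Since also $r_{n+1}\le\varepsilon_nr_n/3$, we have $B(a_{n+1},r_{n+1})\subset B(a_n,r_n)$. Property (b) now yields (3.1) for $n+1$.

The radii decrease to zero. Summing the increments, we obtain limits $a_n\to b\in A$ and $x_n^*\to y^*$ with

$$\|b-a_n\|\le4\varepsilon_nr_n\le r_n/2,\qquad\|y^*-x_n^*\|\le4\varepsilon_n.$$

The case $n=0$ gives the asserted bounds.

To check normality, take $x\in A$ with $0<d:=\|x-b\|\le r/2$, and choose $n$ with $r_{n+1}<2d\le r_n$. Then $x\in A_n$ and

$$\|b-a_{n+1}\|\le2\varepsilon_nr_{n+1}\le4\varepsilon_nd\le d.$$

By (3.2) and the triangle inequality,

$$\langle x_n^*,x-a_{n+1}\rangle\le\varepsilon_n(\|x-a_{n+1}\|+r_{n+1})\le4\varepsilon_nd.$$

Consequently,

$$\begin{aligned}\langle y^*,x-b\rangle&=\langle y^*-x_n^*,x-b\rangle+\langle x_n^*,x-a_{n+1}\rangle+\langle x_n^*,a_{n+1}-b\rangle\\&\le4\varepsilon_n(2+\|x_n^*\|)\,d.\end{aligned}$$

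As $d\to0$, we have $n\to\infty$, while $\|x_n^*\|$ stays bounded. Hence $y^*\in\widehat N(b;A)$. ∎

Call $\bar z\in\Omega$ *stationary* for (1.1) if $\varphi(\bar z)$ is finite and

$$\varphi(z)\ge\varphi(\bar z)-o(\|z-\bar z\|)\quad\text{as }z\to\bar z\text{ in }\Omega.$$

This includes local minimizers, and the extra generality will give the upper condition.

**Proposition 3.3 (approximate multiplier rule).** *Let $Z$ be Asplund and let $\bar z$ be stationary for (1.1). Suppose that $\varphi$ is lower semicontinuous (l.s.c.) and the sets $\Omega_i$ are locally closed around $\bar z$. Then there are sequences $(z_{0k},t_k)\to(\bar z,\varphi(\bar z))$ in $\operatorname{epi}\varphi$ and $z_{ik}\to\bar z$ in $\Omega_i$, together with*

$$(z_{0k}^*,-\lambda_k)\in\widehat N((z_{0k},t_k);\operatorname{epi}\varphi),\qquad z_{ik}^*\in\widehat N(z_{ik};\Omega_i)\quad(i=1,\dots,m),$$

*such that*

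$$\lambda_k\ge0,\qquad\lambda_k+\sum_{i=0}^m\|z_{ik}^*\|=1,\qquad\Big\|\sum_{i=0}^mz_{ik}^*\Big\|\to0. \tag{3.3}$$

**Proof.** Assume that $\bar z=0$ and $\varphi(0)=0$, and fix $\varepsilon\in(0,1/14]$. In the Asplund space $E:=Z\times\mathbb R\times Z^m$, consider

$$C:=\operatorname{epi}\varphi\times\Omega_1\times\dots\times\Omega_m.$$

Choose $r\in(0,\varepsilon]$ so small that $A:=C\cap B(0,r)$ is closed and $\varphi>-\varepsilon r/2$ on $\Omega\cap B(0,r)$. Define the 2-Lipschitz function

$$\psi(z_0,t,z_1,\dots,z_m):=\max\{t+\varepsilon r/2,\ \|z_1-z_0\|,\dots,\|z_m-z_0\|\}.$$

It is positive on $A$. Otherwise some point of $A$ would have $z_0=\dots=z_m\in\Omega\cap B(0,r)$ and $\varphi(z_0)\le t\le-\varepsilon r/2$.

Since $\psi(0)=\varepsilon r/2$, fact (E) with $x_0=0$ provides $c\in A$ with $\|c\|<r/2$ such that the 3-Lipschitz function $g:=\psi+2\varepsilon\|\cdot-c\|$ satisfies

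$$g(x)\ge g(c)+\varepsilon\|x-c\|\qquad(x\in A).$$

Apply Lemma 3.1 to $g$ and $A$ with $\eta\le\varepsilon^2$. Property (a) at $x=c$ gives

$$\varepsilon\|a-c\|\le g(a)-g(c)\le6\eta+\eta^2.$$

Thus $a$ and $w:=a-u$ tend to $c$ as $\eta\to0$. Since $\psi(c)>0$ and $\rho\le\eta$, we can fix $\eta$ so that $B(a,\rho)$ lies in the interior of $B(0,r)$ and $\mu:=\psi(w)\ge\rho$.

By (b), Lemma 3.2 applies at $a$ with radius $\rho$. It gives $b\in A\cap B(a,\rho/2)$ and

$$y^*\in\widehat N(b;A)=\widehat N(b;C),\qquad\|y^*-x^*\|\le4\varepsilon.$$

Write $y^*=(z_0^*,-\lambda,z_1^*,\dots,z_m^*)$. Varying one factor of $C$ at a time shows that $(z_0^*,-\lambda)$ and $z_1^*,\dots,z_m^*$ are Fréchet normals to the respective factors at the components of $b$. Increasing the epigraph coordinate shows that $\lambda\ge0$. Moreover, (c) gives

$$\langle y^*,h\rangle\le\psi(w-h)-\psi(w)+7\varepsilon\rho\qquad(\|h\|\le\rho). \tag{3.4}$$

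We test (3.4) in two ways. First take $h=(z,0,z,\dots,z)$ with $\|z\|\le\rho$. Then $\psi(w-h)=\psi(w)$, and so $\|\sum_{i=0}^mz_i^*\|\le7\varepsilon$.

Next write $w=(w_0,s,w_1,\dots,w_m)$ and take

$$h:=\frac\rho\mu\,(0,\ \mu,\ w_1-w_0,\dots,w_m-w_0).$$

Then $\|h\|=\rho$, and every entry in the maximum defining $\psi(w-h)$ is at most $\mu-\rho$. Hence $\|y^*\|\ge1-7\varepsilon\ge1/2$.

After division by $\|y^*\|$, the multipliers satisfy $\lambda+\sum_i\|z_i^*\|=1$ and $\|\sum_iz_i^*\|\le14\varepsilon$. Since $\|b\|\le\varepsilon$, letting $\varepsilon$ run through a null sequence completes the proof. ∎

## 4 Optimality Conditions under Geometric Constraints

Assertions (i) and (ii) below are Theorem 3.1 of [13], and (iii)–(v) are its Theorem 3.2. Write $N_i:=N(\bar z;\Omega_i)$. All compactness and qualification properties are taken at $\bar z$.

**Theorem 4.1 (lower and upper subdifferential conditions).** *Let $\bar z$ be a local solution of (1.1) with $\varphi(\bar z)$ finite.*

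**(i)** *In every Banach space $Z$, one has $-\widehat\partial^+\varphi(\bar z)\subset\widehat N(\bar z;\Omega)\subset N(\bar z;\Omega)$.*

*In the remaining assertions, let $Z$ be Asplund and let the sets $\Omega_i$ be locally closed around $\bar z$.*

**(ii)** *Let $m=1$ and let $\varphi$ be l.s.c. around $\bar z$. Assume that $\partial^\infty\varphi(\bar z)\cap(-N_1)=\{0\}$ and that either $\Omega_1$ is SNC or $\varphi$ is SNEC. Then $0\in\partial\varphi(\bar z)+N_1$.*

**(iii)** *Let $m=2$ and $Z=X\times Y$, and assume the limiting qualification condition (2.1). Suppose either that one of the two sets is SNC, or that $\Omega_1$ is PSNC with respect to $X$ and $\Omega_2$ is strongly PSNC with respect to $Y$. Then*

$$-\widehat\partial^+\varphi(\bar z)\subset N_1+N_2.$$

**(iv)** *Under the assumptions of (iii), let $\varphi$ also be l.s.c. around $\bar z$ and SNEC, with $(-\partial^\infty\varphi(\bar z))\cap(N_1+N_2)=\{0\}$. Then*

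$$0\in\partial\varphi(\bar z)+N_1+N_2. \tag{4.1}$$

**(v)** *Let $m=2$, let $\varphi$ be l.s.c. around $\bar z$, and let both sets be SNC. Assume that*

$$\big[z_0^*\in\partial^\infty\varphi(\bar z),\ z_1^*\in N_1,\ z_2^*\in N_2,\ z_0^*+z_1^*+z_2^*=0\big]\Longrightarrow z_0^*=z_1^*=z_2^*=0.$$

*Then (4.1) holds.*

*All the assumptions involving $\varphi$ in (ii) and (iv) are satisfied when $\varphi$ is Lipschitz around $\bar z$.*

**Proof.** The last sentence follows from (2.2). For (i), take $z^*\in\widehat\partial^+\varphi(\bar z)$. As $z\to\bar z$ in $\Omega$,

$$0\le\varphi(z)-\varphi(\bar z)\le\langle z^*,z-\bar z\rangle+o(\|z-\bar z\|). \tag{4.2}$$

This says that $-z^*\in\widehat N(\bar z;\Omega)$. The second inclusion in (i) follows by taking constant normal sequences.

We prove (ii), (iv), and (v) together, *assuming only that $\bar z$ is stationary*. Take the sequences from Proposition 3.3. After passing to a subsequence, $\lambda_k\to\lambda\ge0$ and $z_{ik}^*\xrightarrow{w^*}z_i^*$ for $i=0,\dots,m$. Then

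$$(z_0^*,-\lambda)\in N((\bar z,\varphi(\bar z));\operatorname{epi}\varphi),\qquad z_i^*\in N_i\ \ (i\ge1),\qquad\sum_{i=0}^mz_i^*=0.$$

If $\lambda>0$, division by $\lambda$ gives the required inclusion.

Suppose that $\lambda=0$, so that $z_0^*\in\partial^\infty\varphi(\bar z)$. To contradict (3.3), it suffices to show that all but one of the sequences $(z_{ik}^*)_k$ are norm null. The remaining one is then norm null too, because their sum is.

*Case (ii).* The qualification condition gives $z_0^*=z_1^*=0$. The SNC or SNEC assumption makes one of the two sequences norm null.

*Case (v).* The qualification condition gives $z_0^*=z_1^*=z_2^*=0$. The SNC assumptions make $(z_{1k}^*)$ and $(z_{2k}^*)$ norm null.

*Case (iv).* Since $-z_0^*\in N_1+N_2$, we have $z_0^*=0$, and SNEC gives $\|z_{0k}^*\|\to0$. Thus $\|z_{1k}^*+z_{2k}^*\|\to0$, and (2.1) gives $z_1^*=z_2^*=0$. If one of the sets is SNC, its sequence is norm null and we are done. Otherwise write $z_{ik}^*=(x_{ik}^*,y_{ik}^*)$. The strong PSNC property of $\Omega_2$ gives $\|y_{2k}^*\|\to0$, and hence $\|y_{1k}^*\|\to0$. The PSNC property of $\Omega_1$ then gives $\|x_{1k}^*\|\to0$. So $(z_{1k}^*)$ is norm null.

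This proves (ii), (iv), and (v).

For (iii), take $z^*\in\widehat\partial^+\varphi(\bar z)$. By (4.2), the point $\bar z$ is stationary on $\Omega$ for the linear cost $\ell:=\langle z^*,\cdot\rangle$. This cost is Lipschitz, so the stationary version of (iv) applies to it. Since $\partial\ell(\bar z)\subset\{z^*\}$, we obtain $-z^*\in N_1+N_2$. ∎

## 5 Programs with Equilibrium Constraints

Theorem 5.1 of [13] is a special case of Theorem 4.1, and we recall the reduction given there. For $S\colon X\rightrightarrows Y$ and $\bar z=(\bar x,\bar y)\in\operatorname{gph}S$, put

$$D_N^*S(\bar z)(y^*):=\{x^*\mid(x^*,-y^*)\in N(\bar z;\operatorname{gph}S)\}.$$

The set $D_M^*S(\bar z)(0)$ consists of the weak\* limits of $x_k^*$, where $(x_k^*,y_k^*)$ is a normal sequence to $\operatorname{gph}S$ at $\bar z$ with $\|y_k^*\|\to0$.

**Corollary 5.1 (abstract equilibrium constraints).** *Let $X,Y$ be Asplund, and let $\bar z$ locally minimize $\varphi(x,y)$ subject to $y\in S(x)$ and $x\in\Theta$, with $\varphi(\bar z)$ finite. Let $\operatorname{gph}S$ and $\Theta$ be locally closed around $\bar z$ and $\bar x$, respectively. Assume that either $\operatorname{gph}S$ is PSNC at $\bar z$ with respect to $X$ or $\Theta$ is SNC at $\bar x$, and that*

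$$D_M^*S(\bar z)(0)\cap(-N(\bar x;\Theta))=\{0\}. \tag{5.1}$$

*Then $-x^*\in D_N^*S(\bar z)(y^*)+N(\bar x;\Theta)$ for every $(x^*,y^*)\in\widehat\partial^+\varphi(\bar z)$. If $\varphi$ is Lipschitz around $\bar z$, the same inclusion holds for some $(x^*,y^*)\in\partial\varphi(\bar z)$.*

**Proof.** Take $\Omega_1:=\operatorname{gph}S$ and $\Omega_2:=\Theta\times Y$. An $\varepsilon$-normal $(x^*,y^*)$ to $\Omega_2$ has $\|y^*\|\le\varepsilon$, and its component $x^*$ is an $\varepsilon$-normal to $\Theta$. Thus $N_2\subset N(\bar x;\Theta)\times\{0\}$. Also, $\Omega_2$ is strongly PSNC with respect to $Y$, and it is SNC if $\Theta$ is.

Under the premise of (2.1), the $Y^*$-components of $z_{1k}^*$ are norm null. Hence $z_1^*=-z_2^*=(x^*,0)$ with $x^*$ in the intersection (5.1), which verifies (2.1). Now apply Theorem 4.1(iii) and (iv). ∎

The other applications in [13], to operator constraints and to specific variational systems, involve additional calculus and are not reproved here.

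## References

[1] Borwein, J. M. and Giles, J. R.: The proximal normal formula in Banach space, *Trans. Amer. Math. Soc.* **302** (1987), 371–381.

[2] Borwein, J. M. and Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[3] Clarke, F. H.: A new approach to Lagrange multipliers, *Math. Oper. Res.* **1** (1976), 165–174.

[4] Cuong, N. D. and Kruger, A. Y.: Sequential extremal principle and necessary conditions for minimizing sequences, arXiv:2502.19884 (2025).

[5] Cúth, M. and Fabian, M.: Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability, *J. Funct. Anal.* **270** (2016), 1361–1378.

[6] Ekeland, I.: On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.

[7] Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* **30** (1989), No. 2, 51–56.

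[8] Fabian, M., Loewen, P. D. and Wang, X.: ε-Fréchet differentiability of Lipschitz functions and applications, *J. Convex Anal.* **13** (2006), 695–709.

[9] Fabian, M. and Preiss, D.: On intermediate differentiability of Lipschitz functions on certain Banach spaces, *Proc. Amer. Math. Soc.* **113** (1991), 733–740.

[10] Kruger, A. Y. and Mehlitz, P.: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, arXiv:2110.07268 (2021).

[11] Lindenstrauss, J. and Preiss, D.: A new proof of Fréchet differentiability of Lipschitz functions, *J. Eur. Math. Soc.* **2** (2000), 199–216.

[12] Mao, W. and Ye, J. J.: Directional optimality conditions for optimization problems in Asplund spaces, arXiv:2608.26328 (2026).

[13] Mordukhovich, B. S.: Necessary conditions in nonsmooth minimization via lower and upper subgradients, Research Report No. 16 (2003), Dept. of Math., Wayne State University, Detroit.

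[14] Mordukhovich, B. S. and Shao, Y.: Extremal characterizations of Asplund spaces, *Proc. Amer. Math. Soc.* **124** (1996), 197–205.

[15] Mordukhovich, B. S. and Shao, Y.: Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.* **348** (1996), 1235–1280.

[16] Mordukhovich, B. S. and Wang, B.: Extensions of generalized differential calculus in Asplund spaces, *J. Math. Anal. Appl.* **272** (2002), 164–186.

[17] Mordukhovich, B. S. and Wang, B.: Calculus of sequential normal compactness in variational analysis, *J. Math. Anal. Appl.* **282** (2003), 63–84.

[18] Phelps, R. R.: *Convex Functions, Monotone Operators and Differentiability*, 2nd edition, Springer, Berlin, 1993.
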